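\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\musc}{\mu^{\mathrm{sc}}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universal derivators for the reachability of time-dependent linear Stieltjes systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

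\begin{document}
\maketitle

\begin{abstract}
For a linear Stieltjes system \(x'_g=Ax+Bu\) with constant coefficients,
controllability does not distinguish a singular continuous derivator from ordinary
time. We show that it does when the coefficients depend on time. For analytic
regressive systems, every derivator whose measure has a nonzero singular continuous
part reaches the smallest subspace that contains the ranges of all \(B(t)\) and is
invariant under all \(A(t)\). No derivator reaches more, and ordinary time may reach
less. The same subspace is reached when the set of atoms has infinite two-sided
Cantor--Bendixson rank. Conversely, a finite measure with neither property is
absolutely continuous with respect to the measure of a derivator that fails for some
polynomial system. The maximal subspace is reached on every subinterval, for all
analytic regressive systems, if and only if the derivator is nowhere analytic. We also
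prove a sharp version for coefficients of finite smoothness. For analytic regressive
systems whose maximal subspace is the whole state space, we compute the small-time
exponent of each Gramian eigenvalue at almost every point where the measure has a local
dimension in \((0,1)\).
\end{abstract}

\section{Introduction}

A nondecreasing left-continuous function \(g\), called a derivator, serves as the clock
of the control system
\begin{equation}\label{eq:system}
 x'_g(t)=A(t)x(t)+B(t)u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m .
\end{equation}
The equation means \(dx=(Ax+Bu)\,d\mu_g\), where \(\mu_g\) is the Lebesgue--Stieltjes
measure of \(g\). Controllability of such systems was first studied by \citet{SWF}.
\citet{F} described the reachable subspace \(\cR_g\) as an essential span of propagated
input directions, in a form that treats the absolutely continuous, singular continuous
and atomic parts of \(\mu_g\) together. For constant regressive coefficients he showed
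that Kalman's condition characterizes controllability whenever \(g\) is continuous and
nonconstant on a subinterval. The Cantor function and the identity therefore control
the same constant pairs.

We ask whether reachability can detect the singular continuous part at all. The place
to look is among time-dependent coefficients, since the physical time \(t\) and the
clock \(g(t)\) then both enter the equation. For an interval \(J\), let
\[
 \cV(A,B;J)=\operatorname{span}\bigl\{\Ran A(s_1)\cdots A(s_k)B(s_0):
 k\ge0,\ s_0,\dots,s_k\in J\bigr\}.
\]
This is the smallest subspace that contains \(\Ran B(s)\) and is invariant under
\(A(s)\) for all \(s\in J\). A trajectory starting at the origin stays in it, whatever
the derivator. We call \(g\) \emph{universal} on \([a,b]\) if
\[
 \cR_g(a,b)=\cV(A,B;[a,b])
\]
for all \(n,m\) and all pairs \((A,B)\) that are analytic on \([a,b]\) and have \(A\)
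\(g\)-regressive. Ordinary time is not universal, as the choice \(B(t)=e^{tA}B(0)\)
with constant \(A\) shows. We prove that the Cantor function is.

\subsection{Main results and relation to earlier work}

Our first result determines which measures force universality. Given a set of real
numbers, delete every point that is isolated in it from at least one side, and repeat.
The \emph{two-sided rank} is the number of steps needed to empty the set, and it is
infinite if no finite number suffices. For a finite measure \(\nu\) on the control
interval, Corollary~\ref{cor:classification} states that the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item every derivator with \(\nu\ll\mu_g\) is universal;
\item \(\nu\) has a nonzero singular continuous part, or its set of atoms has infinite
two-sided rank.
\end{enumerate}
Thus an arbitrarily small singular continuous mass makes a derivator universal,
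regardless of its other components. The implication from (a) to (b) requires a
counterexample for every countable set of finite rank. We obtain it on a space of
polynomials, by a dimension count.

Our second result concerns controllability on all subintervals, for which it is
necessary that \(\cV(A,B;J)=\R^n\) for every nondegenerate \(J\). Let \(n\ge2\) and
\(j\ge1\). Theorem~\ref{thm:smooth} shows that this condition is sufficient for all
regressive pairs of class \(C^{j+n-2}\) if and only if \(g\) is of class \(C^j\) on no
interval. Its analytic case shows that a derivator is universal on every subinterval if
and only if it is nowhere analytic.

Our third result gives the cost of reaching the additional directions. Suppose that the
pair is analytic and regressive and that \(\cV=\R^n\). The state space is then
generated from \(B\) by two operations, differentiation in \(t\) and multiplication by
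\(A\). Give the first the weight \(1\) and the second the weight \(\alpha\), and let
\(\sigma_i\) be the least weight needed to generate \(i\) independent directions at
\(t\). Theorem~\ref{thm:energy} shows that the \(i\)-th largest eigenvalue of the
Gramian on \([t,t+h)\) is
\[
 h^{\alpha+2\sigma_i+o(1)},\qquad h\downarrow0,
\]
at \(\mu_g\)-almost every \(t\) where \(\mu_g\) has local dimension \(\alpha\in(0,1)\).
No self-similarity or doubling condition is assumed.

Section~\ref{sec:prelim} collects the facts we use, and Section~\ref{sec:related}
discusses the closest results in other settings. Sections~\ref{sec:universal},
\ref{sec:smooth} and~\ref{sec:energy} prove the three results in turn.
Section~\ref{sec:example} compares three derivators on one system.

\section{Preliminaries}\label{sec:prelim}

Fix \(I=[t_0,t_1]\). We normalize \(\mu_g([a,b))=g(b)-g(a)\) and write \(\mu\) for the
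restriction of \(\mu_g\) to \([t_0,t_1)\). Its singular continuous part is \(\musc\),
its set of atoms is \(D\), and \(\Delta g(\tau)=\mu(\{\tau\})\). The coefficients
\(A,B\) are always continuous, and analytic means real analytic on a neighbourhood of
the interval. We assume throughout that \(A\) is \emph{\(g\)-regressive}, which means
that \(\Id+\Delta g(\tau)A(\tau)\) is invertible for every \(\tau\in D\).

\subsection{Evolution family and Gramian}

We use the following facts from \citet[Theorems~4.1, 4.4 and~5.4, Corollary~5.5,
Proposition~5.7]{F}. The equation
\begin{equation}\label{eq:volterra}
 \Phi(t,s)=\Id+\int_{[s,t)}A(\tau)\Phi(\tau,s)\,d\mu(\tau)
\end{equation}
has a unique bounded solution, given by the Peano--Baker series. The matrices
\(\Phi(t,s)\) are invertible, they and their inverses are uniformly bounded, and
\begin{equation}\label{eq:inverse}
 \Phi(t,s)^{-1}=\Id-\int_{[s,t)}\Phi(\tau^+,s)^{-1}A(\tau)\,d\mu(\tau).
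\end{equation}
For \(a\le s<b\), the post-jump propagator is
\(\Phi(b,s^+)=\Phi(b,a)\Phi(s^+,a)^{-1}\). Let \(\cR_g(a,b)\) be the set of states
\(x(b)\) reachable from \(x(a)=0\) with controls in \(L^2(\mu)\). Then
\begin{equation}\label{eq:annihilator}
 z\perp\cR_g(a,b)\quad\Longleftrightarrow\quad
 z^\top\Phi(b,s^+)B(s)=0\ \text{ for \(\mu\)-a.e. }s\in[a,b).
\end{equation}
The system is exactly controllable on \([a,b]\), that is, \(\cR_g(a,b)=\R^n\), if and
only if the Gramian
\[
 W(a,b)=\int_{[a,b)}\Phi(b,s^+)B(s)B(s)^\top\Phi(b,s^+)^\top\,d\mu(s)
\]
is invertible. In that case the least value of \(\int\norm u^2d\mu\) that produces a
displacement \(x\) is \(x^\top W(a,b)^{-1}x\).

\subsection{The maximal subspace}

Write \(\cV=\cV(A,B;I)\). Every term of the Peano--Baker series preserves \(\cV\).
Being invertible, the propagators therefore map \(\cV\) onto itself, and
\begin{equation}\label{eq:inclusion}
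 \cR_g(t_0,t_1)\subset\cV .
\end{equation}
For an analytic pair and a word \(w\) in the letters \(0,1\), define \(B_w\) by
\[
 B_\varnothing=B,\qquad B_{w0}=B_w',\qquad B_{w1}=-AB_w .
\]
A prime without a subscript denotes the ordinary derivative. We write \(|w|\) for the
length of \(w\) and \(|w|_i\) for the number of occurrences of the letter \(i\).

\begin{lemma}[Generation at a single time]\label{lem:words}
Let \((A,B)\) be analytic on \(I\). For every \(t\in I\), the columns of the matrices
\(B_w(t)\) span \(\cV\). For all but finitely many \(t\), the words with \(|w|\le n-1\)
suffice.
\end{lemma}

\begin{proof}
Let \(\cM\) be the real span of the columns of the functions \(B_w\). Its elements take
values in \(\cV\). It is invariant under differentiation and under multiplication by
\(A\). Since \(A^{(j+1)}v=(A^{(j)}v)'-A^{(j)}v'\), it is invariant under multiplication
by every derivative of \(A\). Hence \(U=\{v(t):v\in\cM\}\) contains the range of every
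\(B^{(j)}(t)\) and is invariant under every \(A^{(j)}(t)\). By analyticity, \(U\)
contains \(\Ran B(s)\) and is invariant under \(A(s)\) for all \(s\in I\). Thus
\(U=\cV\).

For the second assertion we may assume \(B\not\equiv0\). Let \(\cM_k\) be the span of
the columns of \(B_w\), \(|w|\le k\), over the field of quotients of analytic functions
on \(I\). If \(\cM_{k+1}=\cM_k\), the Leibniz rule shows that \(\cM_k\) is invariant
under both operations, so the chain is constant from that index on. Since
\(\dim\cM_0\ge1\), it is constant from the index \(n-1\) on. Let
\(\ell=\dim\cM_{n-1}\). All minors of order \(\ell+1\) formed from columns of the
\(B_w\) vanish identically, so \(\dim\cV\le\ell\) by the first assertion. Some minor of
order \(\ell\) formed from words of length at most \(n-1\) is not identically zero. It
has finitely many zeros in \(I\).
\end{proof}

\subsection{The adjoint identity}

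Put \(Z(s)=\Phi(s^+,t_0)^{-1}\). By \eqref{eq:inverse}, \(Z\) is right-continuous and
of bounded variation, with \(dZ=-ZA\,d\mu\). If \(v\) is of class \(C^1\) and
\(t_0\le a<b<t_1\), integration by parts gives
\begin{equation}\label{eq:parts}
 Z(b)v(b)-Z(a)v(a)=\int_a^bZv'\,ds-\int_{(a,b]}ZAv\,d\mu .
\end{equation}
Once a vector \(z\in\R^n\) has been fixed, we write
\[
 q(s)=z^\top\Phi(t_1,s^+),\qquad [v](s)=q(s)v(s).
\]
For continuous \(v\), the function \([v]\) is right-continuous, has left limits, and is
continuous at every point outside \(D\). Identity \eqref{eq:parts} becomes
\begin{equation}\label{eq:adjoint}
 [v](b)-[v](a)=\int_a^b[v']\,ds-\int_{(a,b]}[Av]\,d\mu .
\end{equation}
In particular, at an atom \(\tau>t_0\),
\begin{equation}\label{eq:jump}
 [v](\tau)-[v](\tau^-)=-\Delta g(\tau)\,[Av](\tau).
\end{equation}

\section{Connections with related frameworks}\label{sec:related}

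\paragraph{Ordinary time and time scales.}
If \(g(t)=t\), the two integrals in \eqref{eq:adjoint} merge, and \([v]=0\) yields only
\([v'-Av]=0\). This leads to the criterion of \citet{SM}, which uses the powers of the
single operator \(d/dt-A\). Gramian and rank tests on time scales are given by
\citet{DGJM}. The measure of a time scale has no singular continuous part, and each of
its atoms is isolated from the right. Hence no time scale satisfies condition (b) of
the introduction. Both mechanisms in that condition are specific to the wider Stieltjes
setting.

\paragraph{Switched systems and generalized Kalman conditions.}
For a finite family of constant pairs, the analogue of \(\cV\) is the reachable set
when the controller also chooses the switching signal \citep{SGL}. For time-dependent
systems in ordinary time, \citet{Sz} obtained a criterion of the same algebraic type
under a differential-algebraic independence assumption on the coefficients. In our
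setting the schedule \(t\mapsto(A(t),B(t))\) is fixed and satisfies no independence
assumption.

\paragraph{Universal inputs.}
We take the word universal from nonlinear control. \citet{Su} and \citet{So} proved
that generic smooth inputs are universal for observability and for nonsingularity of
analytic systems. \citet{SW} showed that one smooth input can serve for the
observability of all analytic systems, and that no analytic input can. These are
existence and genericity theorems. Our conditions can be checked on a given derivator,
and Theorem~\ref{thm:smooth} characterizes the derivators that work on all
subintervals.

\paragraph{Rough signals.}
The idea of separating two integrals by their different regularity, and then iterating,
comes from the probabilistic proof of H\"ormander's theorem. Its quantitative form is
the lemma of \citet{N}. Deterministic versions for rough paths are due to \citet{HP}
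and \citet{FS}, and \citet{GS} apply them to control. Those versions assume lower
bounds of power type on the oscillation of a continuous signal. No such bound is
available in Theorem~\ref{thm:sufficient}. Moreover, \(g\) may jump, and
\eqref{eq:annihilator} gives information only on the support of \(\mu\), which may be
Lebesgue null. Lemma~\ref{lem:norris} is an estimate of Norris type adapted to this
last difficulty.

\paragraph{Fast controls.}
For constant coefficients in ordinary time, the blow-up rate of the minimum energy is
due to \citet{Se}. See \citet{TZ} for refined expansions of the Gramian eigenvalues.
The leading exponents there are odd integers, whereas those in
Theorem~\ref{thm:energy} depend on the local dimension of the measure.

\section{Universal derivators}\label{sec:universal}

\begin{definition}
For \(E\subset\R\), put \(E^{(0)}=E\). Let \(E^{(k+1)}\) be the set of
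\(\tau\in E^{(k)}\) such that \((\tau-\varepsilon,\tau)\) and
\((\tau,\tau+\varepsilon)\) both meet \(E^{(k)}\) for every \(\varepsilon>0\). The
two-sided rank \(\rk E\) is the least integer \(k\ge0\) with \(E^{(k)}=\varnothing\),
and is \(\infty\) if there is none.
\end{definition}

The rank is monotone under inclusion. A set that is dense in some interval has infinite
rank. The set of endpoints of the gaps of the Cantor set has rank one, although it has
no isolated point.

\subsection{Singular continuous parts and accumulating atoms}

The function \([v]\) will be known to vanish only on a thin set, so it cannot simply be
differentiated. The following lemma carries information across the gaps of that set.

\begin{lemma}[Crossing a gap]\label{lem:gap}
Fix \(z\), and let \(A\) and \(v:I\to\R^n\) be of class \(C^1\). There are \(c,C>0\)
with the following property. If \(t_0\le a<b<t_1\), \(\mu((a,b])\le c\), and
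\([A^kv](a)=[A^kv](b)=0\) for \(0\le k<n\), then
\[
 \left|\frac1{b-a}\int_a^b[v']\,ds\right|\le C\mu((a,b]).
\]
\end{lemma}

\begin{proof}
Let \(M=\max_{k<n}\sup_{[a,b]}|[A^kv]|\). The Cayley--Hamilton theorem, applied at each
time, gives \(|[A^kv]|\le C_1M\) on \([a,b]\) for \(0\le k\le n\). Applying
\eqref{eq:adjoint} to \(A^kv\) on \((a,s]\), for \(s\le b\) and \(k<n\), we find
\[
 M\le C_2(b-a)+C_1M\mu((a,b]).
\]
The constants \(C_1,C_2\) do not depend on \(a,b\). With \(c=1/(2C_1)\) we obtain
\(M\le2C_2(b-a)\). One more application of \eqref{eq:adjoint} gives
\[
 \left|\int_a^b[v']\,ds\right|=\left|\int_{(a,b]}[Av]\,d\mu\right|
 \le2C_1C_2(b-a)\mu((a,b]).\qedhere
\]
\end{proof}

\begin{theorem}[Maximal reachability]\label{thm:sufficient}
Let \((A,B)\) be analytic on \(I\), with state dimension \(n\), and let \(A\) be
\(g\)-regressive. If \(\musc\ne0\) or \(\rk D>n^2\), then
\[
 \cR_g(t_0,t_1)=\cV(A,B;I).
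\]
In particular, \(g\) is universal on \(I\) if \(\musc\ne0\) or \(\rk D=\infty\).
\end{theorem}

\begin{proof}
Let \(z\perp\cR_g(t_0,t_1)\), so that \([B]=0\) \(\mu\)-almost everywhere. It suffices
to find an infinite set on which \([B_w]=0\) for all \(|w|\le n-1\). Indeed,
Lemma~\ref{lem:words} then provides a point \(s\) at which \(q(s)\) annihilates
\(\cV\). Since \(\Phi(t_1,s^+)\cV=\cV\), we get \(z\perp\cV\), and
\eqref{eq:inclusion} finishes the proof.

\emph{The case \(\musc\ne0\).} Let \(K=(\supp\musc\cap(t_0,t_1))\setminus D\). The
measure \(\musc\) is concentrated on \(K\), so \(K\) is nonempty and has no isolated
point. For continuous \(v\), the function \([v]\) is continuous at each point of \(K\).
In particular \([B]=0\) on \(K\). We show that the class of analytic \(v:I\to\R^n\)
with \([v]=0\) on \(K\) is closed under \(v\mapsto Av\) and \(v\mapsto v'\).

Suppose that \(v\) is in this class and \([Av](s_0)\ne0\) for some \(s_0\in K\). After
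a change of sign, \([Av]\ge c>0\) on an open interval \(J\ni s_0\). For \(a<b\) in
\(K\cap J\), identity \eqref{eq:adjoint} gives
\[
 c\,\musc([a,b])\le\int_{(a,b]}[Av]\,d\mu=\int_a^b[v']\,ds\le C(b-a).
\]
As \(\musc\) is concentrated on \(K\), it follows that \(\musc(Q)\le(C/c)|Q|\) for
every interval \(Q\subset J\). Thus \(\musc|_J\) is both absolutely continuous and
singular, hence zero. This contradicts \(s_0\in\supp\musc\).

Consequently \([A^kv]=0\) on \(K\) for all \(k\). Given \(s\in K\), choose points
\(a<b\) of \(K\) tending to \(s\). Then \(\mu((a,b])\to0\), because \(s\) is not an
atom. Lemma~\ref{lem:gap} and the continuity of \([v']\) at \(s\) give \([v'](s)=0\).
Hence every \([B_w]\) vanishes on \(K\).

\emph{The case \(\rk D>n^2\).} Atoms have positive mass, so \([B]=0\) on \(D\). Suppose
that \(v\) is analytic and \([v]=0\) on \(D^{(k)}\). A point \(\tau\in D^{(k+1)}\) is a
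limit from the left of points of \(D^{(k)}\). Hence \([v](\tau^-)=[v](\tau)=0\), and
\eqref{eq:jump} gives \([Av](\tau)=0\). By repetition, \([A^iv]=0\) on
\(D^{(k+n-1)}\) for \(0\le i<n\).

Now let \(\tau\in D^{(k+n)}\). Apply Lemma~\ref{lem:gap} with \(a=\tau\) and with
\(b\downarrow\tau\) in \(D^{(k+n-1)}\). Since \(\mu((\tau,b])\to0\) and \([v']\) is
right-continuous, \([v'](\tau)=0\). Thus \([Av]\) and \([v']\) both vanish on
\(D^{(k+n)}\). By induction, \([B_w]=0\) on \(D^{(n(n-1))}\) for \(|w|\le n-1\). This
set is infinite because \(D^{(n^2)}\ne\varnothing\).
\end{proof}

\subsection{Sets of atoms of finite rank}

For the converse we compensate each atom by a small change of density on one side of
it. Finite rank ensures that boundedly many compensations are in progress at any time.
The moments of the perturbation then satisfy a polynomial relation, which we turn into
an obstruction to controllability.

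\begin{theorem}[Non-universal derivators with prescribed atoms]\label{thm:converse}
Let \(D\subset[t_0,t_1)\) be at most countable, with \(\rk D<\infty\). There is a
derivator \(g\) with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The set of atoms of \(\mu_g\) is \(D\), and the non-atomic part of \(\mu_g\) has
a density with values in \([1/2,3/2]\).
\item There is a single-input pair \((A,B)\) with polynomial entries and
\(A(t)^2\equiv0\) for which \(\cR_g(t_0,t_1)\ne\cV(A,B;I)\).
\end{enumerate}
In particular \(A\) is \(g\)-regressive, and \(g\) is not universal on \(I\).
\end{theorem}

\begin{proof}
Choose an integer \(r\ge\max\{1,\rk D\}\) and put \(d=8r+1\). Fix \(k\ge2d-2\) so large
that
\begin{equation}\label{eq:count}
 \binom{k-d+2}{d}>\bigl(d(3k+2)+1\bigr)^{8r}.
\end{equation}
This is possible because the two sides have degrees \(d\) and \(d-1\) in \(k\). Let
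\(\pi(t)=(1,t,\dots,t^k)\). These vectors span \(\R^{k+1}\) as \(t\) ranges over any
nondegenerate interval.

\emph{Step 1: the derivator.} For \(\tau\in D^{(i)}\setminus D^{(i+1)}\), choose
\(h_\tau\) with \(0<|h_\tau|\le1\) such that the open interval between \(\tau\) and
\(\tau+h_\tau\) does not meet \(D^{(i)}\). Let \(J_\tau\) be that interval together
with its left endpoint. Intervals with the same index \(i\) and the same sign of
\(h_\tau\) are disjoint. Hence every point lies in at most \(2r\) of the \(J_\tau\).

Let \(\psi\) be the polynomial of degree at most \(k\) such that
\(\int_0^1f\psi=f(0)\) for every polynomial \(f\) of degree at most \(k\). Define a
signed measure \(\eta_\tau\) by
\[
 \int f\,d\eta_\tau=f(\tau)-\int_0^1f(\tau+h_\tau x)\psi(x)\,dx .
\]
Then \(\int\pi\,d\eta_\tau=0\). Choose \(c_\tau>0\) with
\(\sum_\tau c_\tau|h_\tau|^{-1}\max_{[0,1]}|\psi|\le1/2\). The series
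\(\eta=\sum_\tau c_\tau\eta_\tau\) converges in total variation. Let \(\mu_g\) be the
sum of Lebesgue measure and \(\eta\). This measure has property (i).

\emph{Step 2: the moments.} Put \(Y(s)=\int_{(-\infty,s]}\pi\,d\eta\) and
\[
 F(c,\tau,h,y)=c\int_y^1\pi(\tau+hx)\psi(x)\,dx .
\]
The map \(F:\R^4\to\R^{k+1}\) is polynomial, of degree at most \(3k+2\). The
contribution of \(c_\tau\eta_\tau\) to \(Y(s)\) is zero when \(s\notin J_\tau\). When
\(s=\tau+h_\tau y\in J_\tau\), it equals \(F(\pm c_\tau,\tau,h_\tau,y)\), with the sign
of \(h_\tau\). Let \(\mathbf F:\R^{8r}\to\R^{k+1}\) be the sum of \(2r\) copies of
\(F\) in independent variables. The bound on the overlap gives
\begin{equation}\label{eq:image}
 Y(s)\in\mathbf F(\R^{8r})\qquad\text{for every }s.
\end{equation}

\emph{Step 3: a polynomial relation.} Write \(\partial_y\) for the directional
derivative along \(y\in\R^{k+1}\). Let \(\cX\) be the space of polynomials \(Q\) on
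\(\R^{k+1}\) of degree at most \(d\) such that
\[
 \partial_{\pi(t)}^2Q=0\qquad\text{for all }t\in\R .
\]
We bound its dimension from below by means of symmetric polynomials that vanish on the
diagonals, a device used by \citet{FSt} in representation theory. Let
\(f=\sum f_{j_1\dots j_d}s_1^{j_1}\cdots s_d^{j_d}\) be symmetric, of degree at most
\(k\) in each variable, and put
\(Q_f(x)=\sum f_{j_1\dots j_d}x_{j_1}\cdots x_{j_d}\). Then
\[
 \partial_{\pi(s_1)}\cdots\partial_{\pi(s_d)}Q_f=d!\,f(s_1,\dots,s_d).
\]
Hence \(f\mapsto Q_f\) is injective. If \(f\) vanishes for \(s_1=s_2\), then
\(\partial_{\pi(t)}^2Q_f\) is a form of degree \(d-2\) whose derivatives of order
\(d-2\) all vanish, so \(Q_f\in\cX\). This applies to
\(f=f_0\prod_{i<j}(s_i-s_j)^2\) whenever \(f_0\) is symmetric and of degree at most
\(k-2d+2\) in each variable. Therefore \(\dim\cX\ge\binom{k-d+2}{d}\).

The linear map \(Q\mapsto Q\circ\mathbf F\) sends \(\cX\) into the polynomials of
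degree at most \(d(3k+2)\) in \(8r\) variables. By \eqref{eq:count}, its kernel
contains some \(P\ne0\). By \eqref{eq:image},
\begin{equation}\label{eq:relation}
 P(Y(s))=0\qquad\text{for every }s.
\end{equation}

\emph{Step 4: the system.} The space \(\cX\) is invariant under derivatives and
translations. Take it as the state space, let \(\xi\) be a primitive of \(\pi\), and
set
\[
 A(t)=-\partial_{\pi(t)},\qquad B(t)=P(\,\cdot-\xi(t)).
\]
Both depend polynomially on \(t\). The operators \(A(t)\) commute with one another, and
\(A(t)^2=0\). In particular \(e^{\delta A(t)}=\Id+\delta A(t)\) for every \(\delta\).
The chain rule for functions of bounded variation therefore shows that
\(t\mapsto\exp\int_{[s,t)}A\,d\mu\) solves \eqref{eq:volterra}, including at the atoms.
Hence \(\Phi(t_1,s^+)\) is the translation \(Q\mapsto Q(\,\cdot-y)\), where
\[
 y=\int_{(s,t_1)}\pi\,d\mu=x^*-\xi(s)-Y(s),\qquad x^*=\xi(t_1)+Y(t_1^-).
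\]
It follows that
\[
 \Phi(t_1,s^+)B(s)=P(\,\cdot-x^*+Y(s)).
\]
By \eqref{eq:relation} this polynomial vanishes at \(x^*\). By
\eqref{eq:annihilator}, so does every reachable state. On the other hand, \(\cV\)
contains a nonzero polynomial and is invariant under all directional derivatives. It
therefore contains the constant polynomial \(1\), which is not reachable.
\end{proof}

\begin{corollary}[Measures that force universality]\label{cor:classification}
Let \(\nu\) be a finite positive Borel measure on \([t_0,t_1)\). Every derivator with
\(\nu\ll\mu_g\) is universal on \(I\) if and only if \(\nu\) has a nonzero singular
continuous part or its set of atoms has infinite two-sided rank.
\end{corollary}

\begin{proof}
Either property passes from \(\nu\) to any measure with respect to which \(\nu\) is
absolutely continuous, so Theorem~\ref{thm:sufficient} gives sufficiency. If \(\nu\)
has neither property, apply Theorem~\ref{thm:converse} to its set of atoms. The
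resulting derivator satisfies \(\nu\ll\mu_g\) by (i), and it is not universal.
\end{proof}

\section{Controllability on every subinterval}\label{sec:smooth}

A pair on \([a,b]\) satisfies the \emph{local Kalman condition} if
\(\cV(A,B;J)=\R^n\) for every nondegenerate interval \(J\subset[a,b]\). By
\eqref{eq:inclusion}, this is necessary for controllability on all subintervals. It
involves neither the derivator nor derivatives of the coefficients. Below, \(C^\omega\)
denotes the analytic class, and adding an integer to \(\infty\) or \(\omega\) leaves it
unchanged.

\begin{theorem}[Sharp regularity criterion]\label{thm:smooth}
Let \(g\) be a derivator, \(n\ge2\), and
\(j\in\{1,2,\dots\}\cup\{\infty,\omega\}\). The following are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every nondegenerate \([a,b]\subset I\), every \(g\)-regressive pair of class
\(C^{j+n-2}\) on \([a,b]\) that has state dimension \(n\) and satisfies the local
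Kalman condition is exactly controllable on \([a,b]\).
\item There is no nonempty open subinterval of \(I\) on which \(g\) is of class
\(C^j\).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii), and take a pair as in (i). We may suppose that \([a,b]=I\). Suppose that
\(z\ne0\) is orthogonal to \(\cR_g(t_0,t_1)\). Then \(q(s)\ne0\) for all \(s\). By
(ii), \(g\) is constant on no interval, so every nonempty open subinterval has positive
measure. Thus \([B]\) vanishes on a dense set, and hence everywhere by
right-continuity.

We claim that if \(v\in C^j(J;\R^n)\) and \([v]=0\) on an open interval \(J\), then
\begin{equation}\label{eq:claim}
 [Av]=[v']=0\quad\text{on }J.
\end{equation}
By \eqref{eq:adjoint}, the measures \([v']\,ds\) and \([Av]\,d\mu\) agree on \(J\). If
\([Av]\) is nonzero at some point, right-continuity gives an open subinterval on which
it is bounded away from zero. There \(d\mu=([v']/[Av])\,ds\). So there are no atoms in
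the subinterval, \(q\) is continuous on it, and
\[
 g'=\frac{qv'}{qAv},\qquad q'=-\frac{qv'}{qAv}\,qA .
\]
The second relation is an ordinary differential equation for \(q\). Its right-hand side
is of class \(C^{j-1}\) in \((s,q)\) wherever the denominator is nonzero. Hence \(q\)
is of class \(C^j\), and the first relation shows that \(g\) is too. This contradicts
(ii). Therefore \([Av]=0\) on \(J\). Then \([v']=0\) Lebesgue almost everywhere, and
right-continuity gives \eqref{eq:claim}.

Call \(\ell\in\{1,\dots,n\}\) admissible if, on some open interval \(J\), there are
pointwise linearly independent functions \(v_1,\dots,v_\ell\) of class
\(C^{j+n-1-\ell}\) such that \([v_i]=0\) and their span contains \(\Ran B(s)\) at each
\(s\in J\). An admissible number exists: take independent columns of \(B\) near an
interior point where its rank is maximal. Let \(\ell\) be the largest one. Since
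\(q\ne0\), we have \(\ell\le n-1\), so the \(v_i\) are of class \(C^j\).

By \eqref{eq:claim}, \([v_i']=[Av_i]=0\). The vectors \(v_i'(s)\) and \(A(s)v_i(s)\)
must lie in \(U(s)=\operatorname{span}\{v_1(s),\dots,v_\ell(s)\}\) for every
\(s\in J\), since otherwise \(\ell+1\) would be admissible. Thus the matrix
\(V=(v_1,\dots,v_\ell)\) satisfies a linear equation \(V'=VC\) with \(C\) continuous,
and its range \(U(s)\) does not depend on \(s\). This proper subspace contains
\(\Ran B(s)\) and is invariant under \(A(s)\) for \(s\in J\). This contradicts the
local Kalman condition and proves (i).

Conversely, suppose that \(g\) is of class \(C^j\) on a neighbourhood of
\([a,b]\subset I\). Let \(p(s)=(1,s,\dots,s^{n-2})^\top\), and let \(c(t)\) be the
polynomial row vector with \(c(t)p(s)=(s-t)^{n-2}\). Define
\[
 A(t)=\begin{pmatrix}0&0\\c(t)&0\end{pmatrix},\qquad
 B(s)=\begin{pmatrix}p(s)\\G(s)\end{pmatrix},\qquad
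 G(s)=\int_b^s(s-t)^{n-2}g'(t)\,dt .
\]
Since \(G^{(n-2)}=(n-2)!\,(g-g(b))\), the pair is of class \(C^{j+n-2}\). It is
regressive because there are no atoms. We have \(A(t)B(s)=(s-t)^{n-2}e_n\), and the
vectors \(p(s)\) span \(\R^{n-1}\) on every nondegenerate interval. So the local Kalman
condition holds. Since \(A(t)A(s)=0\), we have
\(\Phi(b,s)=\Id+\int_s^bA(t)g'(t)\,dt\). The last coordinate of \(\Phi(b,s)B(s)\) is
therefore
\[
 G(s)+\int_s^b(s-t)^{n-2}g'(t)\,dt=0,
\]
and the system is not controllable on \([a,b]\).
\end{proof}

\begin{corollary}[Universality on all subintervals]\label{cor:nowhere}
A derivator is universal on every nondegenerate compact subinterval of \(I\) if and
only if it is analytic on no nonempty open subinterval of \(I\).
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:smooth} with \(j=\omega\). For sufficiency,
restrict an analytic regressive system on \([a,b]\) to its invariant subspace
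\(\cV(A,B;[a,b])\). The restriction is regressive, and it satisfies the local Kalman
condition by Lemma~\ref{lem:words}. If the subspace has dimension at least two,
Theorem~\ref{thm:smooth} applies. If it has dimension one, then \(B\ne0\) on an
interval, which has positive measure, so the reachable subspace is nonzero. The case of
dimension zero is trivial.
\end{proof}

\section{Minimum energy on short intervals}\label{sec:energy}

\subsection{Independence of iterated integrals}

Let \(\nu\) be a probability measure on \([0,1)\). Its iterated integrals with Lebesgue
measure are defined by
\[
 S_\varnothing=1,\qquad S_{0w}(x)=\int_0^xS_w\,ds,\qquad
 S_{1w}(x)=\int_{(0,x]}S_w\,d\nu .
\]
They take values in \([0,1]\).

\begin{definition}\label{def:regular}
Let \(0<\gamma\le\beta<1\) and \(\Lambda\ge2\). The measure \(\nu\) is
\((\Lambda,\beta,\gamma)\)-regular if there is a Borel set \(E\subset[0,1)\) such that,
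for all \(0<\rho\le1\),
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \(\nu(E)\ge1/\Lambda\);
\item \(\nu([x-\rho,x+\rho])\le\Lambda\rho^\gamma\) for every \(x\in E\);
\item \(E\) meets at most \(\Lambda\rho^{-\beta}\) of the intervals
\([i\rho,(i+1)\rho)\), \(i\in\mathbb Z\).
\end{enumerate}
\end{definition}

\begin{lemma}[Quantitative independence]\label{lem:norris}
Let \(L\ge1\) and \(0<\gamma\le\beta<1\). There is \(C_0=C_0(L,\beta,\gamma)\) such
that, for every \((\Lambda,\beta,\gamma)\)-regular \(\nu\) and all real numbers
\(c_w\),
\[
 \Bigl\|\sum_{|w|\le L}c_wS_w\Bigr\|_{L^2(\nu)}
 \ge\Lambda^{-C_0}\sum_{|w|\le L}|c_w| .
\]
\end{lemma}

\begin{proof}
Normalize \(\sum|c_w|=1\), and put \(c_w=0\) for \(|w|>L\). Define
\(y_w=\sum_{w'}c_{ww'}S_{w'}\). Then \(y_\varnothing\) is the function to be estimated,
\(|y_w|\le1\), and \(y_w=0\) for \(|w|>L\). For \(a<b\),
\begin{equation}\label{eq:y}
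 y_w(b)-y_w(a)=\int_a^by_{w0}\,ds+\int_{(a,b]}y_{w1}\,d\nu .
\end{equation}
When words are ordered by length, the map \((c_w)\mapsto(y_w(x))\) is triangular, with
unit diagonal and entries in \([0,1]\). Hence there is \(\varepsilon_L>0\), depending
only on \(L\), such that
\begin{equation}\label{eq:large}
 \max_{|w|\le L}|y_w(x)|\ge\varepsilon_L\qquad\text{for every }x\in[0,1).
\end{equation}
We show that if \(y_\varnothing\) is small in \(L^2(\nu)\), then all the \(y_w\) are
small at some point.

\emph{Selection of intervals.} Let \(F\subset E\) be a Borel set with
\(\nu(F)\ge\theta>0\), and let \(0<\rho\le1\). Call \(Q=[i\rho,(i+1)\rho)\cap[0,1)\)
heavy if \(\nu(F\cap Q)\ge\theta\rho^\beta/(2\Lambda)\). Let \(F_\rho\) be the part of
\(F\) covered by heavy intervals. By (c), \(\nu(F_\rho)\ge\theta/2\).

Let \(Q\) be heavy. By (b), \(\nu(Q)\le\Lambda\rho^\gamma\). So by \eqref{eq:y} each
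\(y_w\) has oscillation at most \(2\Lambda\rho^\gamma\) on \(Q\). Also by (b), \(\nu\)
has no atom in \(E\). We can therefore choose \(a<b\) in \(F\cap Q\) with
\begin{equation}\label{eq:ab}
 \nu((a,b])\ge\frac{\theta\rho^\beta}{4\Lambda},\qquad
 b-a\ge\Bigl(\frac{\theta\rho^\beta}{4\Lambda^2}\Bigr)^{1/\gamma}.
\end{equation}
The second inequality follows from the first and from (b).

\emph{Appending the letter \(1\).} Suppose that \(|y_w|\le\varepsilon\) on \(F\), where
\(0<\varepsilon\le1\), and take \(\rho=\varepsilon\). By \eqref{eq:y},
\(|\int_{(a,b]}y_{w1}\,d\nu|\le3\varepsilon\). Dividing by \(\nu((a,b])\) and adding
the oscillation, we get
\begin{equation}\label{eq:one}
 |y_{w1}|\le12\Lambda\theta^{-1}\varepsilon^{1-\beta}+2\Lambda\varepsilon^\gamma
 \qquad\text{on }F_\rho .
\end{equation}

\emph{Appending the letter \(0\).} Suppose that \(|y_{w1^k}|\le\varepsilon\) on \(F\)
for all \(k\ge0\), and take \(\rho=\varepsilon^{\gamma/(2\beta)}\). By \eqref{eq:y},
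\[
 \sup_{[a,b]}|y_{w1^k}|\le\varepsilon+(b-a)+\sup_{[a,b]}|y_{w1^{k+1}}| .
\]
Summing over \(1\le k\le L\) gives \(\sup_{[a,b]}|y_{w1}|\le L(\varepsilon+b-a)\).
Using \eqref{eq:y} again, we find
\[
 \left|\frac1{b-a}\int_a^by_{w0}\,ds\right|
 \le\frac{(L+2)\varepsilon}{b-a}+L\Lambda\rho^\gamma .
\]
With \eqref{eq:ab} and the bound on the oscillation, this yields
\begin{equation}\label{eq:zero}
 |y_{w0}|\le(L+2)\Bigl((4\Lambda^2/\theta)^{1/\gamma}\varepsilon^{1/2}
 +\Lambda\varepsilon^{\gamma^2/(2\beta)}\Bigr)\qquad\text{on }F_\rho .
\end{equation}

\emph{Iteration.} Let \(\eta>\norm{y_\varnothing}_{L^2(\nu)}\) and
\(\varepsilon_0=(2\Lambda)^{1/2}\eta\). We must bound \(\eta\) from below, so we may
assume \(\varepsilon_0\le1\). By Chebyshev's inequality and (a), we have
\(|y_\varnothing|\le\varepsilon_0\) on a set \(F\subset E\) of measure at least
\(1/(2\Lambda)\).

Treat the \(N=2^{L+1}-2\) nonempty words of length at most \(L\) in order of their
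number of zeros, and in order of length when these numbers agree. Then \(w1\) comes
after \(w\), and \(w0\) comes after every word \(w1^k\) of length at most \(L\). So
\eqref{eq:one} or \eqref{eq:zero} applies at each step. Each step replaces \(F\) by a
subset and halves \(\theta\), so that \(\theta\ge2^{-N-1}/\Lambda\) throughout. It
replaces the common bound \(\varepsilon\) for the words already treated by
\[
 \min\{1,\Lambda^{C_1}\varepsilon^\kappa\},\qquad
 \kappa=\min\{1-\beta,\gamma^2/(2\beta)\}.
\]
Here \(C_1\) depends only on \(L,\beta,\gamma\), and we have used \(\Lambda\ge2\) to
absorb constants. After \(N\) steps, every \(|y_w|\) is at most
\(\Lambda^{NC_1}\varepsilon_0^{\kappa^N}\) on a set of positive measure. Comparison
with \eqref{eq:large} gives \(\eta\ge\Lambda^{-C_0}\).
\end{proof}

\subsection{The eigenvalues of the Gramian}

The local dimension of \(\mu\) at \(t\) is
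\[
 \lim_{h\downarrow0}\frac{\log\mu([t-h,t+h])}{\log h},
\]
when the limit exists. Put \(M_h=\mu([t,t+h))\). When \(M_h>0\), let
\(\nu_h(X)=\mu(t+hX)/M_h\) for Borel sets \(X\subset[0,1)\). We say that \(\mu\) is
Ahlfors \(\alpha\)-regular if \(\mu([x-\rho,x+\rho])\asymp\rho^\alpha\) uniformly for
\(x\in\supp\mu\) and \(0<\rho<1\).

\begin{lemma}[Rescaled measures]\label{lem:rescale}
There is a \(\mu\)-null set \(N_g\) with the following property. Suppose that \(\mu\)
has local dimension \(\alpha\in(0,1)\) at \(t\in[t_0,t_1)\setminus N_g\), and put
\(\gamma=\alpha/2\), \(\beta=(1+\alpha)/2\). Then, as \(h\downarrow0\), we have
\(M_h=h^{\alpha+o(1)}\), and \(\nu_h\) is \((\Lambda_h,\beta,\gamma)\)-regular with
\(\Lambda_h=h^{-o(1)}\).

If \(\mu\) is Ahlfors \(\alpha\)-regular with \(0<\alpha<1\), then \(\Lambda_h\) can be
taken bounded at every \(t\) for which \(M_h\asymp h^\alpha\).
\end{lemma}

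\begin{proof}
For rationals \(0<\alpha_-<\alpha_+<1\) and an integer \(l\ge1\), let \(E\) be the
closed set of \(x\in I\) such that
\[
 l^{-1}\rho^{\alpha_+}\le\mu([x-\rho,x+\rho])\le l\rho^{\alpha_-}
 \qquad(0<\rho<1).
\]
If an interval of length \(\rho<1\) meets \(E\), its concentric triple has mass at
least \(\rho^{\alpha_+}/l\). Hence at most \(3l\mu(I)2^{k\alpha_+}\) dyadic intervals
\(Q\) of length \(2^{-k}\) meet \(E\). In each of them, the points \(x\in E\cap Q\)
with
\[
 \mu(E\cap Q\cap[x,\infty))\le k^{-2}2^{-k\alpha_+}
\]
form a set of measure at most \(k^{-2}2^{-k\alpha_+}\). By the Borel--Cantelli lemma,
almost every \(t\in E\) satisfies
\begin{equation}\label{eq:onesided}
 \mu(E\cap[t,t+h))\ge h^{\alpha_++o(1)} .
\end{equation}
Let \(N_g\) be the union of the exceptional sets over all \(\alpha_-,\alpha_+,l\).

Take \(t\) as in the statement and rationals with
\(\gamma<\alpha_-<\alpha<\alpha_+<\beta\). Then \(t\in E\) for some \(l\), so
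\(h^{\alpha_++o(1)}\le M_h\le lh^{\alpha_-}\). Put \(\delta=\alpha_+-\alpha_-\) and
\(E_h=\{x\in[0,1):t+hx\in E\}\). By \eqref{eq:onesided},
\(\nu_h(E_h)\ge h^{\delta+o(1)}\). For \(x\in E_h\) and \(0<\rho\le1\),
\[
 \nu_h([x-\rho,x+\rho])\le l(h\rho)^{\alpha_-}/M_h\le h^{-\delta+o(1)}\rho^\gamma .
\]
By the argument with triples, the number of intervals \([i\rho,(i+1)\rho)\) that meet
\(E_h\) is at most
\[
 3l(h\rho)^{-\alpha_+}\mu([t-3h,t+3h])\le9l^2h^{-\delta}\rho^{-\beta}.
\]
Thus \(\nu_h\) is regular with constant \(h^{-\delta+o(1)}\). Since \(\delta\) can be
taken arbitrarily small while \(\beta\) and \(\gamma\) stay fixed, the first assertion
follows. In the Ahlfors regular case, use \(E=\supp\mu\) and
\(\alpha_-=\alpha_+=\alpha\) in the same three estimates, with
\(M_h\asymp h^\alpha\) in place of \eqref{eq:onesided}.
\end{proof}

Suppose now that \((A,B)\) is analytic and \(\cV=\R^n\). For \(0<\alpha<1\), call
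\(|w|_0+\alpha|w|_1\) the weight of \(w\). Let \(U_\sigma(t)\) be the span of the
columns of \(B_w(t)\) over the words of weight at most \(\sigma\), and put
\[
 \sigma_i=\sigma_i(t,\alpha)=\min\{\sigma\ge0:\dim U_\sigma(t)\ge i\},
 \qquad1\le i\le n.
\]
These numbers are finite by Lemma~\ref{lem:words}.

\begin{theorem}[Small-time exponents]\label{thm:energy}
Let \((A,B)\) be analytic on \(I\), with \(A\) \(g\)-regressive and
\(\cV(A,B;I)=\R^n\). Let \(\lambda_1(h)\ge\dots\ge\lambda_n(h)\) be the eigenvalues of
\(W(t,t+h)\).
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that \(t\in[t_0,t_1)\) lies outside the \(\mu\)-null set \(N_g\), which
does not depend on the pair, and that \(\mu\) has local dimension \(\alpha\in(0,1)\) at
\(t\). Then
\[
 \lim_{h\downarrow0}\frac{\log\lambda_i(h)}{\log h}=\alpha+2\sigma_i(t,\alpha),
 \qquad1\le i\le n.
\]
\item If \(\mu\) is Ahlfors \(\alpha\)-regular with \(0<\alpha<1\), then
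\(\lambda_i(h)\asymp h^{\alpha+2\sigma_i(t,\alpha)}\) as \(h\downarrow0\), at every
\(t\) for which \(\mu([t,t+h))\asymp h^\alpha\).
\end{enumerate}
In both cases the largest minimum energy over unit displacements is
\(h^{-\alpha-2\sigma_n+o(1)}\).
\end{theorem}

\begin{proof}
In both cases \(t\) is not an atom. Take \(t\) as the base point in \eqref{eq:parts},
so that \(Z(s)=\Phi(s^+,t)^{-1}\) and \(Z(t)=\Id\). Then
\[
 W(t,t+h)=\Phi(t+h,t)\,\widetilde W_h\,\Phi(t+h,t)^\top,\qquad
 \widetilde W_h=\int_{[t,t+h)}ZB(ZB)^\top d\mu .
\]
Since \(\Phi\) and its inverse are bounded, it suffices to treat the eigenvalues of
\(\widetilde W_h\).

Fix \(L\ge1\) with \((L+1)\alpha>\sigma_n\). Every word of weight at most \(\sigma_n\)
has length at most \(L\). By \eqref{eq:parts},
\[
 Z(s)B_w(s)=B_w(t)+\int_t^sZB_{w0}\,d\tau+\int_{(t,s]}ZB_{w1}\,d\mu .
\]
We iterate this identity, as in the Chen--Fliess expansion \citep{Fl}. The functions
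\(ZB_w\) with \(|w|=L+1\) are bounded, so, uniformly for \(x\in[0,1)\),
\begin{equation}\label{eq:expansion}
 (ZB)(t+hx)=\sum_{|w|\le L}h^{|w|_0}M_h^{|w|_1}S_w(x)B_w(t)
 +O\bigl((h+M_h)^{L+1}\bigr).
\end{equation}
Here the \(S_w\) are the iterated integrals of \(\nu_h\). For a unit vector \(z\), put
\[
 T_h(z)=\sum_{|w|\le L}h^{|w|_0+\alpha|w|_1}\norm{B_w(t)^\top z}.
\]
On the unit sphere of \(U_{\sigma_i}(t)\), a space of dimension at least \(i\), we have
\(T_h\ge ch^{\sigma_i}\). In particular \(T_h\ge ch^{\sigma_n}\) on the whole unit
sphere. The vectors orthogonal to the columns of all \(B_w(t)\) of weight less than
\(\sigma_i\) form a space of dimension at least \(n-i+1\). On its unit sphere,
\(T_h\le Ch^{\sigma_i}\).

In case (i), multiply \eqref{eq:expansion} by \(z^\top\) and take the norm in
\(L^2(\nu_h)\). By Lemma~\ref{lem:rescale}, \(M_h=h^{\alpha+o(1)}\) and
\(\Lambda_h^{-C_0}=h^{o(1)}\). Lemma~\ref{lem:norris}, applied to each of the \(m\)
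components, and the bound \(|S_w|\le1\) show that the sum has norm
\(h^{o(1)}T_h(z)\), uniformly in \(z\). The remainder is
\(O(h^{(L+1)\alpha+o(1)})\), which is negligible by the choice of \(L\). Hence
\[
 z^\top\widetilde W_hz=h^{\alpha+o(1)}T_h(z)^2
\]
uniformly on the unit sphere. The Courant--Fischer formulas, with the two subspaces
above, give (i). In case (ii), \(M_h\asymp h^\alpha\) and \(\Lambda_h\) is bounded, so
every factor \(h^{o(1)}\) is replaced by a quantity between two positive constants.
Finally, the largest minimum energy over unit displacements equals \(1/\lambda_n(h)\).
\end{proof}

\subsection{One system and three derivators}\label{sec:example}

On \([0,1]\), consider
\[
 A(t)=\begin{pmatrix}0&0&0\\0&0&0\\-t&1&0\end{pmatrix},\qquad
 B(t)=\begin{pmatrix}1\\t\\t^2/2\end{pmatrix}.
\]
Here \(\cV=\R^3\) and \(A(t)A(s)=0\), so \(A\) is regressive for every derivator. Since
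\(A(t)B(s)=(s-t)e_3\),
\begin{equation}\label{eq:example}
 \Phi(1,s^+)B(s)=\Bigl(1,\ s,\ \frac{s^2}2-\int(t-s)_+\,d\mu(t)\Bigr)^\top .
\end{equation}

For \(g(t)=t\), the last entry is \(s-\tfrac12\). The reachable subspace is the plane
\(x_3=x_2-\tfrac12x_1\).

For the Cantor function, Theorem~\ref{thm:sufficient} gives exact controllability,
although the system is inactive on an open set of full Lebesgue measure. The Cantor
measure is Ahlfors \(\alpha\)-regular with \(\alpha=\log2/\log3\), and
\(\mu([0,h))\asymp h^\alpha\). We have \(AB\equiv0\), \(B(0)=e_1\), \(B'(0)=e_2\) and
\(AB'\equiv e_3\). Hence \((\sigma_1,\sigma_2,\sigma_3)=(0,1,1+\alpha)\) at \(t=0\),
and the eigenvalues of \(W(0,h)\) are comparable to
\[
 h^\alpha,\qquad h^{2+\alpha},\qquad h^{2+3\alpha}.
\]

Finally, for each gap \(J\) of the Cantor set, place an atom of mass \(|J|/2\) at each
endpoint of \(J\). The resulting measure has the same support and the same total mass
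as the Cantor measure. If \(s\) belongs to the Cantor set, then \(t\mapsto(t-s)_+\) is
affine on the closure of each gap. The trapezoidal rule is exact there, so the integral
in \eqref{eq:example} has the same value as for Lebesgue measure. The reachable
subspace is again the plane \(x_3=x_2-\tfrac12x_1\). This set of atoms has no isolated
point, so the two-sided rank in Theorem~\ref{thm:sufficient} cannot be replaced by the
rank obtained by deleting only isolated points.

\section{Conclusions}

With time-dependent coefficients, reachability depends on whether the two measures
\(dt\) and \(d\mu_g\) in the adjoint equation can compensate each other. For analytic
regressive systems, a singular continuous part prevents this, and so does a set of
atoms of infinite two-sided rank. The reachable subspace is then the maximal one. A
measure with neither property is absolutely continuous with respect to the measure of a
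non-universal derivator. At almost every point of local dimension \(\alpha\in(0,1)\),
the two measures act at the scales \(h\) and \(h^\alpha\), and these scales determine
the exponents of the Gramian.

The two conditions are not necessary for the universality of an individual derivator:
by Corollary~\ref{cor:nowhere}, smooth nowhere analytic derivators are universal as
well. We have characterized the derivators that are universal on all subintervals, but
not those that are universal on one prescribed interval. The energy asymptotics at
points of local dimension \(0\) or \(1\) are also not treated here.

\end{document}
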